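# Waiting instead of Buffering: The Value of a Packet Buffer in Non-Preemptive Status Update Systems with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a packet buffer can improve the Age of Information (AoI) when the server may wait before serving. The server is non-preemptive, arrivals are Poisson with rate $\lambda$, and service times are i.i.d. with finite second moment. We first show that a family of threshold policies, with closed-form performance, attains the optimal tradeoff between average AoI and average peak AoI among all causal policies that discard packets arriving during service. Our main result concerns causal policies that store at most one packet besides the one in transmission. For each such policy, a single bufferless threshold policy is within $0.175/\lambda$ of its average AoI and within $1/(e\lambda)$ of its average peak AoI. The constant $1/e$ is best possible, and $0.175$ cannot be replaced by $0.169$. Deterministic waiting has no guarantee of order $1/\lambda$, with or without a buffer.

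## I. Introduction

The Age of Information (AoI) at a receiver is the time since its freshest update was generated [1]. Discarding stale packets can reduce it, as shown in [2] for replacement in the buffer and in [3] for deadlines. References [4]–[6] evaluate small-buffer disciplines under general service distributions. Idling can also reduce AoI, and [7] shows that threshold waiting is optimal when updates are generated at will.

Zou, Ozel and Subramaniam [8] combined these two ideas for Poisson arrivals. They added deterministic waiting to the bufferless M/GI/1/1 scheme and to the single-buffer M/GI/1/2\* scheme, and derived the average AoI and average peak AoI of both. Their tradeoff curves come from a numerical search over the waiting constants. Finding little gain from the buffer in their examples, they asked whether waiting can take the place of buffer space. In this paper, we answer that question for every service distribution with finite second moment and for arbitrary causal waiting.

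Among related optimality results, [9] proves a constant gap to optimality for non-preemptive last-generated first-served scheduling when service is New Better than Used. Reference [10] treats Poisson arrivals with zero service time and a transmission cost, and shows that it is optimal to send the first arrival after a threshold. Our threshold policy combines the rules of [7] and [10]. The recent works [11], [12] optimize preemption under Poisson arrivals, which is a different control. To our knowledge, these works do not bound the effect of a buffer on the tradeoff between the two metrics.

For a non-preemptive server with Poisson arrivals, we prove the following.

1. Threshold waiting gives the exact optimal tradeoff among causal bufferless policies. It improves both M/GI/1/1 expressions of [8] whenever the deterministic wait is positive (Theorem 1).
2. A one-packet buffer, under any causal policy, improves this tradeoff by at most $0.175/\lambda$ in average AoI and $1/(e\lambda)$ in average peak AoI. The first constant is within 4% of the best possible one, and the second is exact (Theorem 2).
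3. The same buffer lowers the minimum average AoI by at most 10%. It lowers the minimum average peak AoI by at most the sharp fraction $1/(4\sqrt e)\approx15.2\%$ (Corollary 1).
4. For a fixed two-point service distribution, both schemes of [8] remain a constant above the optimum as $\lambda\to\infty$, however they are tuned (Section V-B).

## II. The Model

Packets arrive as a Poisson process of rate $\lambda$ and are transmitted one at a time without preemption. Service times are i.i.d. copies of $S\ge0$, with $m=\mathbb E[S]>0$ and $\mathbb E[S^2]<\infty$.

We index the transmitted packets by $n\ge0$. Packet $n$ arrives at $t_n$, enters service at $b_n$, and is delivered at $t_n'=b_n+S_n$, with $t_0=b_0=0$. The service time $S_n$ is independent of the arrivals and of the history at $b_n$. Define
$$a_n=b_n-t_n,\qquad W_n=b_{n+1}-t_n',\qquad L_n=S_n+W_n .$$
These are the age of the packet on entering service, the following idle time, and the length of the service cycle. The AoI is $\Delta(t)=t-t_n$ on $[t_n',t_{n+1}')$.

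### A. Causal Waiting Policies

A causal policy may use the whole history and an independent random seed. Given these at time $t_n'$, the idle time $W_n$ is a stopping time of the subsequent arrivals. The next packet is chosen using what is known at $b_{n+1}$. We require $\mathbb E[W_n^2]<\infty$ and do not assume stationarity. We consider two classes.

- $\Pi_1$ consists of the policies with $t_{n+1}>t_n'$, so packets arriving during service are lost. It contains the M/GI/1/1 scheme of [8].
- $\Pi_2\supset\Pi_1$ consists of the policies with $t_{n+1}>b_n$. It contains every policy that stores at most one packet outside transmission, including the M/GI/1/2\* scheme of [8]. It also contains every policy that always transmits the latest arrival, whatever its buffer size.

Policies that work through a backlog of older packets are not covered. Sending an older packet in place of the latest one never lowers $\Delta(t)$, although it can lower the average peak by creating extra peaks [13].

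Following the ratio convention of [7], the average AoI and average peak AoI of a policy $\pi$ are
$$\bar\Delta(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\int_{t_0'}^{t_n'}\Delta(t)\,dt}{\mathbb E[t_n'-t_0']},\qquad \bar P(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E[t_{i+1}'-t_i].$$
For the schemes of [8], these are the usual long-run averages.

Between $t_i'$ and $t_{i+1}'$ the AoI rises from $a_i+S_i$ to $a_i+L_i+S_{i+1}$. By independence, the expected area is $\mathbb E[a_iL_i+L_i^2/2+mL_i]$. Put $N_n=\sum_{i<n}\mathbb E[a_iL_i+L_i^2/2]$ and $\Lambda_n=\sum_{i<n}\mathbb E[L_i]$. Then
$$\bar\Delta(\pi)=m+\limsup_n\frac{N_n}{\Lambda_n},\qquad \bar P(\pi)=m+\limsup_n\frac1n\sum_{i<n}\mathbb E[a_i+L_i].\tag{1}$$

### B. Threshold Waiting Policy

The policy with threshold $\theta\ge0$ discards all arrivals between $b_n$ and $b_n+\max(S_n,\theta)$, and transmits the next arrival immediately. It never stores a packet. Here $a_n=0$, and $L_n$ is distributed as $M_\theta=\max(S,\theta)$ plus an independent exponential time. By (1), its two metrics are
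$$\Delta_\theta=m+\frac1\lambda+\frac{\lambda\,\mathbb E[M_\theta^2]}{2(1+\lambda\mathbb E[M_\theta])},\qquad P_\theta=m+\frac1\lambda+\mathbb E[M_\theta].\tag{2}$$
The function $P_\theta$ is continuous and nondecreasing. Let $\theta^*$ be the unique positive root of
$$\theta^2+2\theta/\lambda=\mathbb E[(S-\theta)_+^2].\tag{3}$$

In all lemmas and proofs, except in Section V-B, we rescale time so that $\lambda=1$. For $\theta\in[0,\theta^*]$ we write
$$Y=(S-\theta)_+,\quad \mu=\mathbb E[Y],\quad \sigma^2=\mathbb E[Y^2],\quad \beta=1+\theta,\quad k=\beta+\mu,\quad \nu=\frac{\sigma^2+1-\beta^2}{2k}.\tag{4}$$
By (3), $\sigma>0$ and $\nu\ge0$, with $\nu=0$ at $\theta^*$. Substituting $M_\theta=\theta+Y$ in (2) gives
$$\Delta_\theta=m+\beta+\nu,\qquad P_\theta=m+k.\tag{5}$$

### C. Equivalent Cost per Service Cycle

Our lower bounds use the standard verification method of average-cost dynamic programming, with a multiplier for the peak AoI. Let $X$ be a unit exponential variable independent of $S$. Looking backward from a service completion, the latest packet that arrived during that service has age $X$ if $X<S$. Otherwise there is no such packet.

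Fix $\eta\in\mathbb R$, $\nu\ge0$, and a Lipschitz function $h$ on $[0,\infty)$ with $h(0)=0$ and $h'\ge1$. With $u=a-\eta$, define
$$\begin{aligned}\Phi_1(a)&=\nu a+u-\tfrac12u^2+\tfrac12\mathbb E[(u+S)_+^2],\\ \Phi_2(a)&=\Phi_1(a)-\mathbb E\big[(u+S-h(X))_+\mathbf 1_{X<S}\big].\end{aligned}\tag{6}$$
Since $\mathbb E[(u+S)_+]\ge u+m$ and $\Pr(X<S)\le m$, we have almost everywhere
$$\Phi_1'\ge1+m,\qquad \Phi_2'\ge1.\tag{7}$$

**Lemma 1.** *Let $j\in\{1,2\}$, and suppose that $\Phi_j(a)\ge c+h(a)$ for all $a\ge0$. Then every $\pi\in\Pi_j$ with $\nu(\bar P(\pi)-m)\le c$ satisfies*
$$\bar\Delta(\pi)\ge m+1+\eta+\nu .$$
*Here $0\cdot\infty$ is read as $0$.*

The proof is in Appendix A.

## III. Average AoI and Average Peak AoI for M/GI/1/1 with Causal Waiting

**Theorem 1.**

*(i) For every $\pi\in\Pi_1$ there is $\theta\in[0,\theta^*]$ with $\Delta_\theta\le\bar\Delta(\pi)$ and $P_\theta\le\bar P(\pi)$. The minimum average AoI over $\Pi_1$ is $\Delta_{\theta^*}=m+1/\lambda+\theta^*$.*

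*(ii) For the M/GI/1/1 scheme of [8] with deterministic wait $\epsilon$, some threshold policy lowers both metrics by at least $(1-e^{-\lambda\epsilon})/\lambda$.*

*Proof.* (i) Take $\theta\in[0,\theta^*]$, $\eta=\theta$, $h(a)=a$, and $\nu$ from (4). Then $\Phi_1(0)=\nu k$, so (7) gives $\Phi_1(a)\ge\nu k+h(a)$. By Lemma 1 and (5),
$$\nu(\bar P(\pi)-m)\le\nu k\quad\Longrightarrow\quad\bar\Delta(\pi)\ge\Delta_\theta .$$
At $\theta^*$ we have $\nu=0$, so $\bar\Delta(\pi)\ge\Delta_{\theta^*}$ for all $\pi\in\Pi_1$. This settles the case $\bar P(\pi)\ge P_{\theta^*}$.

In the remaining case, note that every idle period lasts at least until an arrival. Hence $\bar P(\pi)\ge2m+1=P_0$, and we can choose $\theta<\theta^*$ with $P_\theta=\bar P(\pi)$. The displayed implication then applies.

(ii) That scheme waits for an arrival, waits a further $\epsilon$, and serves the latest packet. Thus $L_n$ is distributed as $L=S+\epsilon+X$. For $n\ge1$, the age $a_n$ is independent of $L_n$ and has mean $\mathbb E[\min(X,\epsilon)]=1-e^{-\epsilon}$. By (1), the two metrics are
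$$m+(1-e^{-\epsilon})+\frac{\mathbb E[L^2]}{2\mathbb E[L]}\qquad\text{and}\qquad m+(1-e^{-\epsilon})+\mathbb E[L].$$
Choose $\theta\ge0$ with $\mathbb E[M_\theta]=m+\epsilon$. Since $M_\theta$ is a 1-Lipschitz function of $S$, we have $\operatorname{Var}(M_\theta)\le\operatorname{Var}(S)$. The threshold cycle therefore has the same mean as $L$ and no larger second moment. Its metrics do not contain the term $1-e^{-\epsilon}$. ∎

## IV. Average AoI and Average Peak AoI for M/GI/1/2\* with Causal Waiting

We now show that the bufferless curve (2) is close to optimal even when a buffer is available.

**Theorem 2.** *For every $\lambda>0$, every service distribution with positive mean and finite second moment, and every $\pi\in\Pi_2$, there is $\theta\in[0,\theta^*]$ such that*
$$\Delta_\theta\le\bar\Delta(\pi)+\frac{0.175}{\lambda}\qquad\text{and}\qquad P_\theta\le\bar P(\pi)+\frac1{e\lambda}.\tag{8}$$
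*Even for each inequality on its own, $0.175$ cannot be replaced by $0.169$, and $1/e$ cannot be replaced by a smaller number.*

In particular, consider the objective $\omega_1\bar\Delta+\omega_2\bar P$ of [8], with $\omega_1,\omega_2\ge0$. A search over $\theta$ in (2) comes within $(0.175\,\omega_1+\omega_2/e)/\lambda$ of its infimum over $\Pi_2$. We prove (8) in this section and give the examples for the last sentence of the theorem in Section V-A.

### A. Average Peak AoI

**Lemma 2.** *Let $\varphi(s)=\min(s,1)\,e^{-\min(s,1)}$. Then*
$$\min_{\pi\in\Pi_2}\bar P(\pi)=P_0-\mathbb E[\varphi(S)]\ \ge\ P_0-1/e .$$

*Proof.* Condition on the history at $t_n'$ and on the seed. If no packet arrived during the service, then $\mathbb E[W_n]\ge1$. Otherwise let $x$ be the age of the latest one, and let $t\in[0,\infty]$ be the time the policy idles if nothing further arrives. Then
$$\mathbb E[W_n+a_{n+1}]\ge(1-e^{-t})+e^{-t}x\ge\min(1,x).$$
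Removing the conditioning gives
$$\mathbb E[W_n+a_{n+1}]\ge1-\mathbb E[(1-X)_+\mathbf 1_{X<S}]=1-\mathbb E[\varphi(S)].$$
The lower bound follows from (1). Equality holds for the policy that serves the latest packet at once if its age is at most $1$, and otherwise serves the next arrival. This is a deadline rule of the kind studied in [3]. ∎

### B. Average AoI

Fix $\theta\in[0,\theta^*]$ and use the notation (4). Set
$$\kappa=0.175,\qquad \eta=\theta-\kappa,\qquad p=\mu^2/\sigma^2\in(0,1],\qquad r=1-p,\qquad y=\sigma^2/\mu .$$
Thus $py=\mu$ and $py^2=\sigma^2$. We will apply Lemma 1 with
$$h(a)=\int_0^a\max\{\ell(t),1\}\,dt,\qquad \ell(t)=k+\nu-1+r(1-\kappa-t).\tag{9}$$
Define $g(z)=\mathbb E[(z-h(X))_+]$. The next lemma reduces the service distribution to the two moments $\mu$ and $\sigma^2$.

**Lemma 3.** *For all $a\ge0$ we have $\Phi_2(a)\ge c+h(a)$, where*
$$c=\nu k+\kappa k-\tfrac12r\kappa^2-p\,g(y+\kappa).$$

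*Proof.* We have $g'(h(t))=1-e^{-t}$ and $g''(h(t))=e^{-t}/h'(t)$. Since $h'\ge1$ and $h''\ge-1$ almost everywhere, $e^th'(t)$ is nondecreasing. Hence $g''$ is nonincreasing and at most $1$ on $(0,\infty)$.

Let $F(z)=z_+^2/2-g(z)$. It follows that $F\ge0$ on $\mathbb R$. On $[0,\infty)$, the derivative $F'$ is convex and satisfies $F'(z)\ge z-1$. Dropping the indicator in (6) gives
$$\Phi_2(a)\ge\nu a+u-\tfrac12u^2+\mathbb E[F(u+S)].\tag{10}$$

On $\{Y>0\}$ we have $u+S=a+\kappa+Y$. The function
$$s\mapsto\frac{F(a+\kappa+s)}s=\frac{F(a+\kappa)}s+\int_0^1F'(a+\kappa+ts)\,dt$$
is convex for $s>0$. Under the probability measure with density $Y/\mu$, the mean of $Y$ is $y$. Jensen's inequality under that measure gives
$$\mathbb E[F(u+S)]\ge\mathbb E[F(a+\kappa+Y)\mathbf 1_{Y>0}]\ge pF(a+\kappa+y).$$

Therefore $\Phi_2\ge\Psi$, where $\Psi(a)=\nu a+u-u^2/2+pF(a+\kappa+y)$. By (4),
$$\Psi(0)=\tfrac12\big(1-(\beta-\kappa)^2\big)+\tfrac12p(y+\kappa)^2-p\,g(y+\kappa)=c,$$
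$$\Psi'(a)\ge\nu+1-u+p(a+\kappa+y-1)=\ell(a).$$
This proves the claim at $a=0$ and on the initial interval where $\ell\ge1$. Beyond that interval $h'=1\le\Phi_2'$ by (7), so the claim continues to hold. ∎

**Lemma 4.** *We have $p\,g(y+\kappa)+\tfrac12r\kappa^2\le\kappa k+\nu/e$. Equivalently, $c\ge\nu(k-1/e)$.*

The proof is in Appendix B. It uses the fact that (4) places the three unbounded parameters $\beta,\sigma,\nu$ on a hyperboloid. The Cauchy–Schwarz inequality then eliminates all three.

*Proof of (8).* If $\bar P(\pi)+1/e\ge P_{\theta^*}$, choose $\theta=\theta^*$, for which $\nu=0$. Otherwise, Lemma 2 allows us to choose $\theta\in[0,\theta^*)$ with $P_\theta=\bar P(\pi)+1/e$. In both cases the second inequality in (8) holds, and Lemma 4 gives
$$\nu(\bar P(\pi)-m)=\nu(k-1/e)\le c .$$
Lemmas 1 and 3 now yield $\bar\Delta(\pi)\ge m+1+\theta-\kappa+\nu=\Delta_\theta-\kappa$. ∎

We also have relative bounds, which are proved in Appendix C.

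**Corollary 1.** *Under the assumptions of Theorem 2, every $\pi\in\Pi_2$ satisfies*
$$\bar\Delta(\pi)\ge0.9\,\Delta_{\theta^*},\qquad \bar P(\pi)\ge\Big(1-\frac1{4\sqrt e}\Big)P_0 .$$
*The second bound is attained when $S\equiv1/(2\lambda)$.*

## V. Numerical Examples and Discussion

### A. Tightness of the Constants

If $S\ge1$ almost surely, Lemma 2 gives a policy with average peak AoI $P_0-1/e$. Since $P_\theta\ge P_0$ for every $\theta$, the constant $1/e$ is best possible.

For average AoI, let $S=7.6$ with probability $0.16$ and $S=0$ otherwise. Then (3) gives $\theta^*=1.6$. Put $\eta=1.431$ and consider the following policy in $\Pi_2$. After a long service, it serves the latest packet at once if that packet has age at most $2.6$. In every other case it serves the first arrival after $\max(t_n',t_n+\eta)$.

A stored packet is used with probability $0.16(1-e^{-2.6})=0.148116\ldots$, independently of $a_n$. For $n\ge1$, the age $a_n$ has density $0.16e^{-a}$ on $(0,2.6)$ and its remaining mass at $0$. Hence
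$$\mathbb E[a_n]=0.117218\ldots,\qquad \tfrac12\mathbb E[(\eta-a_n)_+^2]=0.92883\ldots$$

We evaluate the cycle cost $a_nL_n+L_n^2/2-(1+\eta)L_n$, using Appendix A with $\nu=0$. If the policy always waited for a new arrival in cycle $n$, this cost would have mean
$$\mathbb E[\Phi_1(a_n)]=2.216\,(\mathbb E[a_n]-\eta)+4.6208-0.42\,\mathbb E[(\eta-a_n)_+^2]<0.9293 .$$
Using the stored packet removes the expected idle cost $a_n+7.6-\eta$. The mean saving is
$$0.16(1-e^{-2.6})(\mathbb E[a_n]+7.6-\eta)>0.9310 .$$
The mean cycle cost is therefore negative. By (1),
$$\bar\Delta(\pi)<m+1+\eta=\Delta_{\theta^*}-0.169 .$$
Since $\theta^*$ minimizes $\Delta_\theta$, this completes the proof of Theorem 2.

### B. Comparison with Deterministic Waiting

Let $S=1$ with probability $3/4$ and $S=21$ otherwise, so that $m=6$ and $\operatorname{Var}(S)=75$. Let $\lambda\ge5$. For $\theta=7$ we have $\mathbb E[M_\theta]=10.5$ and $\mathbb E[M_\theta^2]=147$. Thus (2) gives $\Delta_7\le13+1/\lambda\le13.2$.

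Under either scheme of [8], the cycle lengths are i.i.d. The event that a packet arrives in the first time unit of a service is independent of $S$ and has probability $1-e^{-\lambda}$. Given this event, the idle time is independent of $S$. Indeed, it is a constant in M/GI/1/2\* and a constant plus an exponential time in M/GI/1/1. Hence $\operatorname{Var}(L)\ge75(1-e^{-\lambda})$, and
$$\bar\Delta\ge m+\frac{\mathbb E[L^2]}{2\mathbb E[L]}\ge m+\sqrt{\operatorname{Var}(L)}>14.6 .$$
The bufferless threshold policy thus beats both schemes by more than $1.4$, for all waiting constants and all $\lambda\ge5$. Deterministic waiting therefore cannot satisfy (8) with any constant in place of $0.175$.

## VI. Conclusions

For a non-preemptive server with Poisson arrivals and finite-variance service, threshold waiting replaces a one-packet buffer up to a small fraction of one mean inter-arrival time. This holds along the whole tradeoff between average AoI and average peak AoI. The worst-case fraction is exactly $1/e$ for average peak AoI and lies in $(0.169,0.175]$ for average AoI. We have not determined the exact value of the latter constant, and we do not claim that the factor $0.9$ in Corollary 1 is optimal.

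## Appendix

### A. Proof of Lemma 1

Consider cycle $n$, condition on the history at $b_n$, and write $a=a_n$. We drop the index from $S,W,L$. The cycle cost is
$$aL+\tfrac12L^2-(1+\eta)L=\int_0^L(a+t-1-\eta)\,dt .$$
Define $U(z)=z-\eta-\tfrac12(\eta-z)_+^2$. Direct integration shows that $U(z)=\mathbb E\int_0^W(z+t-1-\eta)\,dt$ when $W$ is $(\eta-z)_+$ plus a unit exponential time.

*1) The idle period.* Condition further on the history at $t_n'$, and put $z=a+S$. Call a packet eligible if it arrived after $t_n'$ when $j=1$, or after $b_n$ when $j=2$. Let $R_t$ be the age of the latest eligible packet at time $t_n'+t$. If there is none, set $h(R_t)=\infty$. Define
$$V_t=\min\{U(z+t),h(R_t)\}.$$
This process is absolutely continuous between arrivals and jumps to $\min\{U(z+t),0\}$ at an arrival. Its drift, including the compensated jumps, takes one of two forms for almost every $t$.

- If $V_t=U(z+t)$, the drift is $U'(z+t)-(z+t-\eta)_+=1+\eta-z-t$.
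- If $V_t=h(R_t)<U(z+t)$, then $U(z+t)=z+t-\eta>0$. The drift is $h'(R_t)-h(R_t)\ge1+\eta-z-t$.

Thus $V_t+\int_0^t(z+s-1-\eta)\,ds$ is a submartingale. It is bounded in absolute value by a constant times $1+t^2$. Since $\mathbb E[W^2]<\infty$, optional stopping applies at $W$. Also $V_W\le h(a_{n+1})$, so
$$\mathbb E\Big[\int_0^W(z+t-1-\eta)\,dt+h(a_{n+1})\Big]\ge V_0=U(z)-(z-\eta-h(R_0))_+ .$$

*2) The whole cycle.* With $u=a-\eta$,
$$\int_0^S(a+t-1-\eta)\,dt+U(a+S)=u-\tfrac12u^2+\tfrac12(u+S)_+^2 .$$
Adding $\nu a$ and averaging over $S$, $R_0$ and the history gives
$$\mathbb E\big[a_nL_n+\tfrac12L_n^2-(1+\eta)L_n+\nu a_n+h(a_{n+1})\big]\ge\mathbb E[\Phi_j(a_n)]\ge c+\mathbb E[h(a_n)].$$

*3) Summation.* Since $a_0=0$, summing over cycles yields
$$N_n-(1+\eta)\Lambda_n+\nu\sum_{i<n}\mathbb E[a_i]+\mathbb E[h(a_n)]\ge nc.\tag{11}$$
Suppose that the conclusion of the lemma fails. Then $N_n\le(1+\eta+\nu-2\varepsilon)\Lambda_n$ for some $\varepsilon>0$ and all large $n$.

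We have $a_n\le L_{n-1}$, so $\mathbb E[a_n]\le\sqrt{2N_n}$. Since $h$ is Lipschitz and $\Lambda_n\ge nm\to\infty$, it follows that $\mathbb E[h(a_n)]\le\varepsilon\Lambda_n$ for large $n$. Then (11) gives
$$\frac\nu n\sum_{i<n}\mathbb E[a_i+L_i]\ge c+\varepsilon m .$$
By (1), this contradicts $\nu(\bar P(\pi)-m)\le c$. ∎

### B. Proof of Lemma 4

*1) Linear bounds on $g$.* Let $(x_0,\dots,x_5)=(0,\tfrac12,1,2,3,\infty)$. Put $z=y+\kappa$, and choose $j\in\{0,\dots,4\}$ with $h(x_j)\le z<h(x_{j+1})$. Let $w$ be the average of $e^{-t}$ over $[x_j,x_{j+1}]$, with $w=0$ if $j=4$. Let $v=1-w$.

We have $g(h(x))=\int_0^xh'(t)(1-e^{-t})\,dt$. For $j<4$, the slope of the chord of $g$ over $[h(x_j),h(x_{j+1})]$ is the $h'$-weighted average of $1-e^{-t}$ on $[x_j,x_{j+1}]$. Since $h'$ is nonincreasing, Chebyshev's integral inequality bounds this slope by $v$. For $j=4$ we have $g'\le1=v$. By convexity of $g$, in all cases
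$$g(z)\le g(h(x_j))+v(z-h(x_j))=vz-\int_0^{x_j}h'(t)(e^{-t}-w)\,dt .$$

The weight $e^{-t}-w$ is nonnegative on $[0,x_j]$. Put $\xi=\min(x_j,2)$. Using $h'\ge\ell$ on $[0,\xi]$ and $h'\ge1$ on $[\xi,x_j]$, we obtain
$$g(z)\le vz-\alpha(k+\nu-1)-r\gamma-\rho,\tag{12}$$
where
$$\alpha=\int_0^\xi(e^{-t}-w)\,dt,\quad \gamma=\int_0^\xi(1-\kappa-t)(e^{-t}-w)\,dt,\quad \rho=\int_\xi^{x_j}(e^{-t}-w)\,dt .$$
These constants depend only on $j$. Their values, to within $10^{-6}$, are as follows.

| $j$ | $v$ | $\alpha$ | $\gamma$ | $\rho$ |
|---|---|---|---|---|
| 0 | 0.213061 | 0 | 0 | 0 |
| 1 | 0.522698 | 0.154818 | 0.097184 | 0 |
| 2 | 0.767456 | 0.399576 | 0.181681 | 0 |
| 3 | 0.914452 | 0.693568 | 0.149296 | 0 |
| 4 | 1 | 0.864665 | 0.119354 | 0.085548 |

*2) Elimination of the moments.* Define
$$\delta=1/e-\kappa=0.192879\ldots,\qquad A=\kappa+p\alpha,\qquad \tau=p(v-A)-\delta,$$
$$C=\tfrac12r\kappa^2+p(\kappa v+\alpha-\rho)-pr\gamma,\qquad \tilde\sigma=\sigma-\sqrt p\,\nu .$$
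Since $k=\beta+\mu$ and $\mu=\sqrt p\,\tilde\sigma+p\nu$, inequality (12) gives
$$p\,g(z)+\tfrac12r\kappa^2-\kappa k-\nu/e\ \le\ C+\sqrt p\,(v-A)\tilde\sigma+\tau\nu-A(\beta+\nu).\tag{13}$$
The relation $\sigma^2=\beta^2-1+2\nu(\beta+\mu)$ from (4) can be rewritten as
$$1+\tilde\sigma^2+r\nu^2=(\beta+\nu)^2.\tag{14}$$

We show below that, for every $j$ and every $p\in(0,1]$,
$$\tau_+^2\le0.007\,p^3r\tag{15}$$
and
$$C^2+p(v-A)^2+0.007\,p^3\le A^2.\tag{16}$$
By (15), $\tau\nu\le\sqrt{0.007p^3}\cdot\sqrt r\,\nu$. The Cauchy–Schwarz inequality, (14) and (16) then give
$$C+\sqrt p\,(v-A)\tilde\sigma+\tau\nu\le\sqrt{C^2+p(v-A)^2+0.007p^3}\;(\beta+\nu)\le A(\beta+\nu).$$
So the right side of (13) is nonpositive, which is the assertion of the lemma.

*3) Proof of (15).* For $j=0$ we have $v-\kappa<\delta$, so $\tau<0$.

For $j=1,2$ the definitions give $v=\alpha+1/e$ exactly, and therefore $\tau=r(\alpha p-\delta)$. For $j=1$ this is nonpositive because $\alpha<\delta$. For $j=2$ and $\tau>0$, put $\zeta=r/p$, so that $0<\zeta<(\alpha-\delta)/\delta$. Then
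$$\frac{\tau^2}{p^3r}=\zeta(\alpha-\delta-\delta\zeta)^2\le\frac{4(\alpha-\delta)^3}{27\delta}<0.007 .$$

For $j=3,4$, the concave quadratic $\tau=p(v-\kappa)-\alpha p^2-\delta$ has maximum $(v-\kappa)^2/(4\alpha)-\delta<0.005$. It is negative at $p=0.4$ and $p=0.7$, and its vertex lies between these points. Wherever $\tau>0$ we thus have $0.007p^3r>0.007\cdot0.064\cdot0.3>0.005^2$.

*4) Proof of (16).* Write $C=c_0+c_1p+\gamma p^2$, where $c_0=\kappa^2/2$ and $c_1=\kappa v+\alpha-\rho-\gamma-c_0$. Then $Q(p)=A^2-C^2-p(v-A)^2=\sum_{i=0}^4q_ip^i$ has coefficients
$$q_0=\kappa^2-c_0^2=0.0303905\ldots,\qquad q_1=2\kappa\alpha-(v-\kappa)^2-2c_0c_1,$$
$$q_2=\alpha^2+2(v-\kappa)\alpha-c_1^2-2c_0\gamma,\qquad q_3=-\alpha^2-2c_1\gamma,\qquad q_4=-\gamma^2 .$$
Since $q_4p^4\ge q_4p^3$ and $p+r=1$,
$$Q(p)-0.007p^3\ge q_0r^3+B_1pr^2+B_2p^2r+B_3p^3,\tag{17}$$
where $B_1=3q_0+q_1$, $B_2=3q_0+2q_1+q_2$ and $B_3=Q(1)-0.007$. The next table gives the $q_i$ to within $10^{-6}$, followed by lower bounds on the $B_i$.

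| $j$ | $q_1$ | $q_2$ | $q_3$ | $q_4$ | $B_1\ge$ | $B_2\ge$ | $B_3\ge$ |
|---|---|---|---|---|---|---|---|
| 0 | −0.002122 | −0.000483 | 0 | 0 | 0.089 | 0.086 | 0.020 |
| 1 | −0.070805 | 0.110751 | −0.049974 | −0.009445 | 0.020 | 0.060 | 0.003 |
| 2 | −0.221469 | 0.514067 | −0.282074 | −0.033008 | −0.131 | 0.162 | 0.0008 |
| 3 | −0.325140 | 1.027480 | −0.686764 | −0.022289 | −0.234 | 0.468 | 0.016 |
| 4 | −0.403088 | 1.499189 | −0.943255 | −0.014245 | −0.312 | 0.784 | 0.160 |

In (17), replace $q_0$ by $0.0303$ and each $B_i$ by its lower bound.

- For $j=0,1$, all terms are nonnegative.
- For $j=2,3$, drop the last term. What remains is $r$ times a positive definite quadratic form, because $0.131^2<4(0.0303)(0.162)$ and $0.234^2<4(0.0303)(0.468)$.
- For $j=4$, the inequality $p(p-0.2r)^2\ge0$ gives $p^3\ge0.4p^2r-0.04pr^2$. The right side of (17) is then at least $r(0.0303r^2-0.3184pr+0.848p^2)$. This is nonnegative because $0.3184^2<4(0.0303)(0.848)$.

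This proves (16) and the lemma. ∎

### C. Proof of Corollary 1

*1) Average peak AoI.* The function $\varphi$ in Lemma 2 is concave, so $\mathbb E[\varphi(S)]/P_0\le\varphi(m)/(2m+1)$, with equality for deterministic service. The right side is largest at $m=1/2$, where it equals $1/(4\sqrt e)$.

*2) Average AoI.* Take $\theta=\theta^*$, so that $\nu=0$, $\sigma^2=\beta^2-1$ and $\Delta_{\theta^*}=m+\beta\ge k$. If $k\ge1.75$, the claim follows from Theorem 2. Assume that $k<1.75$.

Use $h(a)=a$. For $z\ge0$, the functions in (10) become $g(z)=\psi(z):=z-1+e^{-z}$ and $F(z)=z^2/2-\psi(z)$, with $F'=\psi$. Put $d=\mathbb E[\psi(Y)]/\beta$ and $\eta=\theta^*-d$. Since $F$ is convex and nonnegative, $F(S-\eta)\ge F(Y)+d\,\psi(Y)$. Hence (10) gives
$$\Phi_2(0)\ge\tfrac12\big(1-(\beta-d)^2\big)+\tfrac12\sigma^2-\beta d+\beta d^2=(\beta-\tfrac12)d^2\ge0 .$$
By (7) and Lemma 1 with $c=0$, we get $\bar\Delta(\pi)\ge\Delta_{\theta^*}-d$. It remains to show that $d\le k/10$.

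The ratio $\psi(z)/z^{3/2}$ tends to zero at $0$ and at $\infty$. At a critical point, $1-e^{-z}=3z/(2z+3)$, and the ratio equals $2\sqrt z/(2z+3)\le1/\sqrt6$. Thus $\mathbb E[\psi(Y)]\le\mathbb E[Y^{3/2}]/\sqrt6\le\sqrt{\mu\sigma^2/6}$.

The function $\mu/(\beta+\mu)^2$ increases for $\mu<\beta$, and here $\mu<1.75-\beta<\beta$. Therefore
$$\frac{d^2}{k^2}\le\frac{(1-\beta^{-2})\,\mu}{6(\beta+\mu)^2}\le\frac{f(\beta)}{18.375},\qquad f(\beta)=(1-\beta^{-2})(1.75-\beta).$$
The function $f$ is concave on $[1,1.75]$, with $f(1.3)<0.18373$, $0<f'(1.3)<0.0014$ and $f'(1.31)<0$. Hence $f<0.18375$ on this interval, and $d\le k/10$. ∎
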